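\documentclass[journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\oC}{{\overline{\mathcal{C}}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ac}{A^{(c)}}
\newcommand{\Pc}{P^{(c)}}
\newcommand{\hX}{\widehat X}
\newcommand{\hXc}{\widehat X^{(c)}}
\newcommand{\hP}{\widehat P}
\newcommand{\hU}{\widehat U}
\newcommand{\tti}{{2\mapsto\infty}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ASE}{ASE}

\begin{document}
\title{The Breakdown Point of the Adjacency Spectral Embedding under a Planted Pseudo-clique in Random Dot Product Graphs}
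\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In this paper, we determine how far a planted pseudo-clique on $\alpha$ vertices moves the rows of the $d$-dimensional Adjacency Spectral Embedding (ASE) of a random dot product graph. Qi and Lyzinski showed that the displacement vanishes when $\alpha=o(\delta^{5/6})$, where $\delta$ is the largest expected degree. We bound the displacement for every $\alpha$, down to logarithmic degree, and prove matching lower bounds. For $\alpha\leq(1-\epsilon)\lambda_d$, with $\lambda_d=\Theta(\delta)$ the smallest signal eigenvalue, its order is $\alpha/\sqrt{n\delta}$, plus $\sqrt{\log n/n}$ if the clean graph is an independent sample. In sparse graphs the embedding breaks down at $\alpha\approx\lambda_d$, and we find the location, width and profile of this transition. When $\delta\ll n^{1/3}$, one more clique vertex can take the displacement from $o(1)$ to $1-o(1)$. Below the transition, the upper bound also holds if the planted set and its edges are chosen adversarially.
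\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
Spectral embeddings are a common first step in network inference, and observed networks often contain small dense subgraphs that a low-rank model does not describe. Such a subgraph may be the object of interest, as in the planted clique problem \cite{aks}, or a contaminant that the analysis should withstand \cite{sm,abrs}. In both cases one needs to know how large it must be before it changes the embedding.

We study this question for the Adjacency Spectral Embedding (ASE) \cite{stfp} of a Random Dot Product Graph (RDPG) \cite{ys,survey}, in the model of Qi and Lyzinski \cite{ql}. They plant a pseudo-clique on $\alpha$ vertices by adding one latent dimension, and they embed both the clean and the contaminated graph into the original dimension $d$. Let $\delta$ be the largest expected degree. Their main theorem assumes $\delta\geq\log^{4+a}n$ and $\alpha=o(\delta^{5/6})$, and bounds the largest distance between corresponding rows of the aligned embeddings by
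\begin{equation}\label{eq:ql}
O\left(\frac{\alpha^3}{\delta^{5/2}}+\frac{\alpha^2}{\delta^2}+\frac{\log n}{\delta^{1/2}}+\frac{\alpha}{\sqrt{n\delta}}\right).
\end{equation}

We give a bound for all $\alpha$ under weaker hypotheses (Theorem \ref{thm:1}). In the range of \eqref{eq:ql}, it replaces the first three terms by $\sqrt{\log n/n}$, and it removes them altogether when the pseudo-clique is planted into the clean graph itself. Theorem \ref{thm:2} supplies the lower bounds. Theorem \ref{thm:3} describes the transition at which the embedding of a sparse graph breaks down.

Row-wise eigenvector perturbation has a large literature \cite{cape,afwz,lei,xie}. The general result closest to ours is due to Liu, Wang and Wang \cite[Proposition 1.2]{lww}, who compare a truncated embedding with the truncation of its own population matrix. Combined with an analysis of that matrix, it can be expected to give our bound \eqref{eq:main} for large pseudo-cliques, and in particular for dense graphs. However, it requires an eigengap of order $\log n$. In the present model it also carries a term of order at least $\log n/\sqrt{\alpha\delta}$, which exceeds the lengths of the latent positions when $\alpha\leq\delta\leq n^{1/3}$. Our bounds have no such term, reach gaps of constant order, and hold uniformly over planted sets that depend on the graph. The deterministic bounds of Damle and Sun \cite{ds} allow such dependence, but require a perturbation of at most one fifth of the gap. Taing and Levin \cite{tl} also consider too small an embedding dimension, with the full latent positions as the target. Finally, the fact that a dense substructure can capture a leading eigenvector is well known; see \cite{mzn} for hubs. Our contribution on this point is the quantitative description of the transition.

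\medskip
\noindent{\bf Notation:} Let $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. For a matrix $M$, $M_i$ is its $i$-th row and $M_{IJ}$ is a submatrix. We write $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, $\|M\|_\infty$ for the largest absolute row sum, and $\|M\|_\tti=\max_i\|M_i\|$. The $d\times d$ orthogonal matrices form $\mathcal O_d$. An event holds with high probability (w.h.p.) if its probability is at least $1-n^{-2}$ for all large $n$. We write $f\ll g$ for $f=o(g)$, and $f=\Theta_P(g)$ if both $f/g$ and $g/f$ are bounded in probability. Dependence on $n$ is suppressed.

\section{Pseudo-cliques in RDPGs}
We first recall the model and the embedding.

\begin{defn}[RDPG \cite{ys}]
Let $X\in\RR^{n\times d}$ be such that $P=XX^\top$ has entries in $[0,1]$. We write $A\sim\mathrm{RDPG}(X)$ if $A$ is symmetric with zero diagonal and the entries $A_{ij}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables.
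\end{defn}

Let $P=USU^\top$ with $S=\diag(\lambda_1,\ldots,\lambda_d)$ and $\lambda_1\geq\cdots\geq\lambda_d$. After a rotation, $X=US^{1/2}$. Put
\[
\delta_i=\sum_jP_{ij},\qquad \delta=\max_i\delta_i,\qquad \rho=\delta/n .
\]
Following \cite{ql}, fix $\cC\subseteq[n]$ with $|\cC|=\alpha$, and let $v_i=(1-\|X_i\|^2)^{1/2}$ for $i\in\cC$ and $v_i=0$ otherwise. The graph with a pseudo-clique on $\cC$ is $\Ac\sim\mathrm{RDPG}([X\,|\,v])$, with probability matrix $\Pc=P+vv^\top$. The joint law of $A$ and $\Ac$ is arbitrary unless we say otherwise. Two graphs \emph{agree outside} $\cC$ if they differ only in pairs with both endpoints in $\cC$.

\subsection{Stability of the Adjacency Spectral Embedding}

\begin{defn}[ASE \cite{stfp}]
For a graph with adjacency matrix $A'$, let the diagonal matrix $\Lambda$ hold its $d$ eigenvalues of largest modulus, and let $Q$ hold corresponding orthonormal eigenvectors. Then $\ASE(A',d)=Q|\Lambda|^{1/2}$.
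\end{defn}

We compare embeddings through the pseudometric
\[
\dist(A',A)=\min_{W\in\mathcal O_d}\|\ASE(A',d)W-\ASE(A,d)\|_\tti .
\]
Write $\hX=\ASE(A,d)$, $\hXc=\ASE(\Ac,d)$ and $\cD=\dist(\Ac,A)$. Thus $\cD$ is the quantity bounded in \eqref{eq:ql}.

\begin{assumption}\label{as:1}
The dimension $d$ is fixed, and there are constants $c_0,c_2>0$ such that
\begin{itemize}
\item[i.] $\lambda_d\geq c_0\delta$;
\item[ii.] $\|U\|_\tti\leq c_2/\sqrt n$;
\item[iii.] $\delta\geq C_0\log n$, with $C_0$ sufficiently large in terms of the other constants in the assumptions.
\end{itemize}
\end{assumption}

This assumption follows from the hypotheses of \cite[Theorem 1]{ql}. Our main upper bound is proven in Appendix \ref{sec:pf1}.

\begin{theorem}\label{thm:1}
Under Assumption \ref{as:1} there are constants $C,K\geq1$, depending only on $d,c_0,c_2$, with the following properties. Define
\[
\Phi(\alpha)=\min\left\{1,\ \frac{\alpha\sqrt{\rho}}{(\lambda_d-\alpha-K)_+}\right\},
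\]
where $\Phi(\alpha)=1$ if the denominator is zero.
\begin{itemize}
\item[i.] For any $\cC$, of any size, w.h.p.
\begin{equation}\label{eq:main}
\cD\leq C\sqrt{\frac{\log n}{n}}+C\,\Phi(\alpha).
\end{equation}
If $A$ and $\Ac$ agree outside $\cC$, then w.h.p.\ $\cD\leq C\,\Phi(\alpha)$.
\item[ii.] W.h.p., simultaneously for all sets $\cC$ whose size satisfies $\lambda_d-\alpha\geq K(1+\alpha\sqrt\rho)$ and all graphs $A'$ that agree with $A$ outside $\cC$,
\[
\dist(A',A)\leq C\,\frac{\alpha\sqrt\rho}{\lambda_d-\alpha}.
\]
\end{itemize}
\end{theorem}

For fixed $\epsilon>0$ and $\alpha\leq(1-\epsilon)\lambda_d$, we have $\Phi(\alpha)=O(\alpha/\sqrt{n\delta})$. In a dense graph with $\alpha=n^{4/5}$, for instance, the bound improves from $n^{-1/10}$ in \eqref{eq:ql} to $n^{-1/5}$. The gain is greater in sparse graphs. The rows of $\hX$ have length $O(\sqrt\rho)$, and \eqref{eq:ql} exceeds this length whenever $\delta\leq\sqrt n$. By contrast, \eqref{eq:main} gives $\cD=o(\sqrt\rho)$ as soon as $\alpha+\log n\ll\delta$. If $\rho\to0$, it gives $\cD=o(1)$ even for $\alpha=0.99\lambda_d$.

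\begin{rem}
Part ii lets an adversary inspect $A$, choose $\cC$, and then add or delete any edges inside $\cC$. In particular it covers true planted cliques in a general RDPG, which \cite{ql} examines by simulation.
\end{rem}

For a converse we exclude latent positions that are very short or of nearly unit length.

\begin{assumption}\label{as:2}
There is a constant $c_1>0$ such that $\|U_i\|\geq c_1/\sqrt n$ and $\|X_i\|^2\leq1-c_1$ for all $i$.
\end{assumption}

The next result is proven in Appendix \ref{sec:pf2}.

\begin{theorem}\label{thm:2}
Under Assumptions \ref{as:1} and \ref{as:2} there is a constant $c>0$ with the following properties.
\begin{itemize}
\item[i.] If $\Ac$ is obtained from $A$ by adding edges, then for large $n$, with probability at least $1-n^{-2}-2e^{-c\alpha^2}$,
\[
\cD\geq c\,\frac{\min\{\alpha,\delta\}}{\sqrt{n\delta}}.
\]
\item[ii.] If $A$ and $\Ac$ are independent, then w.h.p.
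\[
\cD\geq c\left(\sqrt{\frac{\log n}{n}}+\frac{\min\{\alpha,\delta\}}{\sqrt{n\delta}}\right).
\]
\item[iii.] Let $\sqrt{\delta\log n}\ll\alpha\ll\delta$, and let $W\in\mathcal O_d$ minimize $\|\hXc W-\hX\|_F$. Then w.h.p.
\[
\min_{i\in\cC}\|(\hXc W-\hX)_i\|=\Theta\left(\frac{\alpha}{\sqrt{n\delta}}\right),\qquad
\max_{i\notin\cC}\|(\hXc W-\hX)_i\|=o\left(\frac{\alpha}{\sqrt{n\delta}}\right).
\]
\end{itemize}
\end{theorem}

Hence Theorem \ref{thm:1} has the right order for every such $X$ and every $\cC$ with $\alpha\leq(1-\epsilon)\lambda_d$. If $\delta=\Theta(n)$, it has the right order for all $\alpha$. Part iii shows that the $\alpha$ largest residuals identify $\cC$. The corresponding result in \cite[Theorem 2]{ql} requires $\delta=\Theta(n)$, $\sqrt n\log n\ll\alpha\ll n^{3/4}$, and an alignment condition on the signs of the eigenvectors over $\cC$. No alignment is needed here, because nonnegativity of $P$ already prevents cancellation among the latent positions.

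\subsection{Breakdown of the Adjacency Spectral Embedding}
It remains to treat sparse graphs with $\alpha$ near or above $\lambda_d$. Define
\[
\kappa=\frac{\delta^{3/2}}{\sqrt n},\qquad b=\sum_{i\in\cC}X_{id},\qquad
\alpha_*=\lambda_d+1+\frac1{\lambda_d}\left(\sum_{i=1}^nU_{id}^2\,\delta_i-\frac1\alpha\sum_{i\in\cC}\delta_i\right).
\]
Here $\alpha_*=\lambda_d+O(1)$ is the center of the transition and $\kappa$ is its width. The number $b$ measures the coupling between the pseudo-clique and the weakest latent direction, and $|b|=O(\alpha\sqrt\rho)$. We call $\lambda_d$ \emph{separated} if $d=1$ or $\lambda_{d-1}-\lambda_d=\Omega(\delta)$. The following is proven in Appendix \ref{sec:pf3}.

\begin{theorem}\label{thm:3}
Suppose that Assumption \ref{as:1} holds and $\log n\ll\delta\ll n$. Then there is a random row vector $\tau\in\RR^d$ such that
\begin{equation}\label{eq:shape}
\max_i\|\hXc_i-\mathbf 1\{i\in\cC\}\tau\|=o_P(1),\qquad \cD=\|\tau\|+o_P(1).
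\end{equation}
The constant $K$ in Theorem \ref{thm:1} can be chosen so that the following also hold.
\begin{itemize}
\item[i.] If $|\alpha-\lambda_d|\geq2K$ and $|\alpha-\lambda_d|\gg\kappa$, then $\cD=\mathbf 1\{\alpha>\lambda_d\}+o_P(1)$.
\item[ii.] Let $\lambda_d$ be separated, $\alpha/\lambda_d\to1$ and $t=\alpha-\alpha_*$. If $|t|+|b|=\Omega(1+\kappa)$, then
\[
\cD^2=\frac12\left(1+\frac{t}{\sqrt{t^2+4b^2}}\right)+o_P(1).
\]
\item[iii.] Let $\lambda_d$ be separated and $\alpha/\lambda_d\to1$. If $|b|=\Omega(\kappa)$, then for some $c>0$, with probability tending to one,
\[
\cD\geq\frac{c\,\kappa}{1+\kappa+|\alpha-\lambda_d|}.
\]
\end{itemize}
\end{theorem}

Together, the three theorems give the order of $\cD$ for all but a bounded number of sizes $\alpha$.

\begin{corollary}\label{cor:1}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold, $\log n\ll\delta\ll n$, $\lambda_d$ is separated, $|b|=\Omega(\alpha\sqrt\rho)$, and $|\alpha-\lambda_d|\geq2K$. If the two graphs are independent, then $\cD=\Theta_P(\sqrt{\log n/n}+\Phi(\alpha))$. If $\Ac$ is obtained from $A$ by adding edges and $\alpha\to\infty$, then $\cD=\Theta_P(\Phi(\alpha))$.
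\end{corollary}

\section{An example}
Let $d=1$ and $X_i=\sqrt p$, where $\log n\ll np\ll n$. Then $A$ is the Erd\H os--R\'enyi graph $G(n,p)$ and the pseudo-clique is a true clique. We have $\lambda_1=\delta=np$, $b=\alpha\sqrt p$ and $\alpha_*=np+1$. If the clique is planted into $A$, $\alpha\to\infty$ and $|\alpha-np|\geq2K$, then
\[
\cD=\Theta_P\left(\min\left\{1,\frac{\alpha\sqrt p}{(np-\alpha)_+}\right\}\right).
\]

The form of the transition changes at $np\approx n^{1/3}$. If $np\gg n^{1/3}$ and $(\alpha-np)/(np^{3/2})\to x\in\RR$, then
\[
\cD^2\longrightarrow\frac12\left(1+\frac{x}{\sqrt{x^2+4}}\right)\quad\text{in probability.}
\]
If $np\ll n^{1/3}$, then for each fixed $\epsilon>0$, in probability,
\[
\cD\longrightarrow\begin{cases}0&\text{if }\alpha\leq np+1-\epsilon,\\ 1&\text{if }\alpha\geq np+1+\epsilon.\end{cases}
\]
So if $np$ stays away from the integers, a single additional clique vertex takes the displacement from $o_P(1)$ to $1+o_P(1)$.

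\section{Conclusion}
The $d$-dimensional ASE withstands much larger pseudo-cliques than \eqref{eq:ql} indicates. Under our assumptions and for $\delta\gg\log n$, the displacement is negligible relative to the latent positions exactly when $\alpha=o(\delta)$. In sparse graphs it vanishes in absolute terms until $\alpha$ comes within $O(1+\delta^{3/2}/\sqrt n)$ of $\lambda_d$. These are thresholds for the embedding; other statistics can detect much smaller pseudo-cliques.

We have not determined the profile of the transition when $\lambda_d$ is repeated or when $|t|+|b|=o(1+\kappa)$. The analogous questions for the Graph Encoder Embedding and the Variational Graph Auto-Encoder, both considered in \cite{ql}, are also not addressed here.

\section{Appendix}
This appendix contains all of the proofs. Throughout, $n$ is large and $C,c>0$ are constants that may change between lines. They depend only on $d,c_0,c_2$, and on $c_1$ where Assumption \ref{as:2} is in force. In the proofs of Theorem \ref{thm:3}(ii)--(iii) they may also depend on the constants implicit in those hypotheses. They never depend on $C_0$ or $K$. Each w.h.p.\ estimate is taken with failure probability $O(n^{-3})$, so finitely many can be combined.

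\subsection{Preliminaries}
Since $\lambda_1\leq\delta$, Assumption \ref{as:1} gives
\[
\|X\|\leq\sqrt\delta,\qquad \|X\|_\tti\leq C\sqrt\rho,\qquad P_{ij}\leq C\rho .
\]
For $i,j\in\cC$ we also have $0\leq1-\Pc_{ij}\leq1-v_iv_j\leq C\rho$.

By \cite[Theorem 5.2]{lr}, if a graph on $[n]$ has independent edges with probabilities at most $\Delta/n$, where $\Delta\geq\log n$, then its adjacency matrix is within $C\sqrt\Delta$ of its mean in spectral norm with probability at least $1-n^{-3}$. Apply this to $A$, to the edges of $\Ac$ not contained in $\cC$, and to the non-edges of $\Ac$ contained in $\cC$. The diagonals of $P$ and $\Pc$ contribute at most one. Thus w.h.p.
\begin{equation}\label{eq:spec}
\|E\|+\|E^{(c)}\|\leq C\sqrt\delta,\qquad\text{where } E=A-P,\quad E^{(c)}=\Ac-\Pc .
\end{equation}
Since $\Pc\succeq P\succeq0$, Weyl's inequality shows that for both graphs the $d$ eigenvalues of largest modulus are the $d$ largest ones, and that these are at least $c_0\delta/2$.

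\begin{lemma}\label{lem:fac}
Let $Z\in\RR^{n\times r}$ and let $F$ be symmetric. Suppose $(ZZ^\top+F)Q=Q\Lambda$, where $Q$ has $k$ orthonormal columns and $\Lambda$ is diagonal with entries at least $\mu>0$. Then $T=Z^\top Q\Lambda^{-1/2}$ satisfies
\[
Q\Lambda^{1/2}=ZT+FQ\Lambda^{-1/2},\qquad \|T^\top T-I\|\leq\|FQ\|/\mu .
\]
If $k=r$, some $W\in\mathcal O_k$ satisfies $\|T-W\|\leq\|FQ\|/\mu$.
\end{lemma}
\begin{proof}
The identity is the eigenvalue equation multiplied by $\Lambda^{-1/2}$. That equation also gives $T^\top T=I-\Lambda^{-1/2}Q^\top FQ\Lambda^{-1/2}$. Take for $W$ a polar factor of $T$, and use $|\sigma-1|\leq|\sigma^2-1|$ for $\sigma\geq0$.
\end{proof}

Estimates of the next kind are known \cite{lei,xie,lww}. We include a proof under our assumptions, using the leave-one-out method of \cite{afwz}.

\begin{lemma}\label{lem:clean}
W.h.p.\ $\|A\|_\infty\leq2\delta$, $\|U^\top EU\|\leq C\sqrt{\rho\log n}$, and $\|\hX-XW_0\|_\tti\leq C\sqrt{\log n/n}$ for some $W_0\in\mathcal O_d$.
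\end{lemma}
\begin{proof}
The first bound is Chernoff's inequality. Up to a term $O(\rho)$ from the diagonal of $E$, each entry of $U^\top EU$ is a sum of independent centered variables bounded by $C/n$, with total variance at most $C\rho$. Bernstein's inequality gives the second bound.

Write $\hX=\hU\widehat S^{1/2}$, $m=\|\hU\|_\tti\geq n^{-1/2}$ and $\ell=\sqrt{\delta\log n}$. Let $E^{[i]}$ be $E$ with row and column $i$ set to zero, so that $\|E^{[i]}\|\leq\|E\|$. Let $U^{[i]}$ hold the $d$ leading eigenvectors of $P+E^{[i]}$, and put $\epsilon_i=\min_{W\in\mathcal O_d}\|\hU-U^{[i]}W\|$. The matrix $U^{[i]}$ is independent of the row $E_i$, and $\|U^{[i]}\|_\tti\leq m+\epsilon_i$. By Bernstein's inequality, w.h.p.\ for all $i$,
\[
\|E_iU^{[i]}\|\leq C\sqrt{\rho\log n}+C\|U^{[i]}\|_\tti\log n\leq C\ell(m+\epsilon_i).
\]
The Davis--Kahan $\sin\Theta$ theorem \cite{dk}, applied with a gap of at least $c\delta$, gives
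\[
\epsilon_i\leq\frac C\delta\|(E-E^{[i]})U^{[i]}\|
\leq\frac C\delta\left(\|E_iU^{[i]}\|+\|E\|\,\|U^{[i]}\|_\tti\right)
\leq\frac{C\ell}\delta(m+\epsilon_i).
\]
As $\ell/\delta\leq C_0^{-1/2}$ is small, $\epsilon_i\leq m$. Hence $\|E_i\hU\|\leq\|E_iU^{[i]}\|+\|E\|\epsilon_i\leq C\ell m$. Now $\hU=(P+E)\hU\widehat S^{-1}$ gives $m\leq C/\sqrt n+C\ell m/\delta$, and so $m\leq C/\sqrt n$. Lemma \ref{lem:fac} with $Z=X$ and $F=E$ yields
\[
\|\hX-XW_0\|_\tti\leq C\sqrt{\rho/\delta}+C\ell/\sqrt{n\delta}\leq C\sqrt{\log n/n}.\qedhere
\]
\end{proof}

Let $\cE$ be the event that $\|E\|\leq C\sqrt\delta$ and the conclusions of Lemma \ref{lem:clean} hold. It depends on $A$ only. Put $\hP=\hX\hX^\top$ and $N=A-\hP$. On $\cE$,
\begin{equation}\label{eq:N}
N\hX=0,\qquad\|N\|\leq C\sqrt\delta,\qquad\|\hX\|\leq C\sqrt\delta,\qquad\|\hX\|_\tti\leq C\sqrt\rho .
\end{equation}

To handle an arbitrary joint law, form $\widetilde A$ from $\Ac$ by keeping each edge $\{i,j\}\subseteq\cC$ independently with probability $P_{ij}/\Pc_{ij}$, and keeping all other edges. Then $\widetilde A\sim\mathrm{RDPG}(X)$, and $\Ac$ is obtained from $\widetilde A$ by adding edges inside $\cC$. Lemma \ref{lem:clean}, applied to both $A$ and $\widetilde A$, gives w.h.p.
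\begin{equation}\label{eq:thin}
\dist(\widetilde A,A)\leq C\sqrt{\log n/n},\qquad\|\Ac\|_\infty\leq2\delta+\alpha .
\end{equation}

\subsection{Proof of Theorem \ref{thm:1}}\label{sec:pf1}
We perturb around the observed embedding $\hX$, so that part ii becomes a deterministic statement on $\cE$.

\subsubsection{The eigenvalue equation on the planted set}
Weyl's inequality would cost $\sqrt\delta$ in the gap $\lambda_d-\alpha$. The next lemma reduces this cost to $O(1+\alpha\rho)$.

\begin{lemma}\label{lem:key}
Suppose $\cE$ holds, $\alpha\leq2\delta$, and $A'$ agrees with $A$ outside $\cC$. Put $H=A'-A$ and $B=A'_{\cC\cC}$. Let $w$ be a unit eigenvector of $A'$ with eigenvalue $\mu\geq c_0\delta/2$, and let $s=\|w_\cC\|$. Then
\begin{equation}\label{eq:Hw}
\|Hw\|_\infty\leq\sqrt\alpha\,s,\qquad\|Hw\|\leq\alpha s,\qquad\|Nw\|\leq C\alpha s/\sqrt\delta,
\end{equation}
and
\begin{equation}\label{eq:key}
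\|(\mu I-B)w_\cC-(\hP w)_\cC\|\leq C(1+\alpha\rho)s+C\sqrt{\alpha\rho}.
\end{equation}
\end{lemma}
\begin{proof}
The matrix $H$ is supported on $\cC\times\cC$ and has entries in $[-1,1]$, which gives the first two bounds. Split $w=q+y$ with $q=\hP w/\mu$. By \eqref{eq:N}, $Nq=0$ and $\|q\|_\infty\leq C/\sqrt n$. The eigenvalue equation becomes
\[
\mu y=Ny+Hw .
\]
Hence $\|y\|\leq C\alpha s/\delta$, and $Nw=Ny$ gives the third bound. On $\oC=[n]\setminus\cC$ the vector $Hw$ vanishes, so
\[
\|y_\oC\|\leq\|Ny\|/\mu\leq Cs/\sqrt\delta .
\]
Next, $Nq=0$ implies $N_{\cC\oC}\,q_\oC=-N_{\cC\cC}\,q_\cC$. The rows of the eigenvalue equation indexed by $\cC$ therefore read
\[
(\mu I-B)w_\cC=A_{\cC\oC}\,w_\oC=(\hP w)_\cC-\hP_{\cC\cC}\,w_\cC-N_{\cC\cC}\,q_\cC+N_{\cC\oC}\,y_\oC .
\]
The last three terms have norms at most $C\alpha\rho s$, $C\sqrt{\alpha\rho}$ and $Cs$, respectively.
\end{proof}

\subsubsection{Bounding the eigenvalues}
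Work on $\cE$, and let $\cC$ and $A'$ be as in part ii. Put $g=\lambda_d-\alpha\geq K(1+\alpha\sqrt\rho)$. Then $\alpha\leq\delta$ and $1+\alpha\rho\leq g/K$. Since $\alpha$ or $g$ is at least $\lambda_d/2$, we also have $g\geq\lambda_d\sqrt\rho/2\gg\sqrt{\rho\log n}$.

We have $\|U^\top HU\|\leq\|H\|\sum_{i\in\cC}\|U_i\|^2\leq C\alpha^2/n\leq C\alpha\rho$. The Courant--Fischer theorem on the column space of $U$ shows that, for large $K$, the $d$-th largest eigenvalue of $A'$ satisfies
\begin{equation}\label{eq:mud}
\mu_d\geq\lambda_d-C\sqrt{\rho\log n}-C\alpha\rho\geq\lambda_d-g/4\geq3\lambda_d/4 .
\end{equation}
For a unit vector $x\in\RR^\cC$ with positive and negative parts $x_+$ and $x_-$,
\[
x^\top Bx\geq-2\|x_+\|_1\|x_-\|_1\geq-\|x\|_1^2/2\geq-\alpha/2 .
\]
Also $H_{\cC\cC}=B-A_{\cC\cC}$, $\|A_{\cC\cC}\|\leq C\alpha\rho+C\sqrt\delta$, and $A\succeq-C\sqrt\delta\,I$. So every eigenvalue of $A'$ is at least $-\alpha/2-C\alpha\rho-C\sqrt\delta>-3\lambda_d/4$. It follows that $X':=\ASE(A',d)=Q\Lambda^{1/2}$ is formed from the $d$ largest eigenvalues of $A'$.

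\subsubsection{Completing the proof}
Let $w$ be a column of $Q$, with eigenvalue $\mu$ and $s=\|w_\cC\|$. Since $\|B\|\leq\alpha$, \eqref{eq:mud} gives $\|(\mu I-B)w_\cC\|\geq3gs/4$. By \eqref{eq:N}, $\|(\hP w)_\cC\|\leq C\sqrt{\alpha\rho\delta}$. For large $K$ the first term on the right of \eqref{eq:key} is at most $gs/4$. Hence
\[
s\leq C\sqrt{\alpha\rho\delta}/g .
\]
Lemma \ref{lem:fac} with $Z=\hX$ and $F=N+H$ gives
\begin{equation}\label{eq:exp}
X'-\hX W=HX'\Lambda^{-1}+R,\qquad R=\hX(T-W)+NQ\Lambda^{-1/2}.
\end{equation}
Let $\bar s$ be the largest value of $s$ among the columns of $Q$. By \eqref{eq:Hw}, both $\|T-W\|$ and $\|NQ\Lambda^{-1/2}\|$ are at most $C\alpha\bar s/\delta$. Therefore
\begin{equation}\label{eq:rem}
\|HX'\Lambda^{-1}\|_\tti\leq C\sqrt{\frac\alpha\delta}\,\bar s\leq C\frac{\alpha\sqrt\rho}{g},\qquad
\|R\|_\tti\leq C\frac{\alpha\bar s}{\delta}\leq C\sqrt{\frac\alpha\delta}\cdot\frac{\alpha\sqrt\rho}{g}.
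\end{equation}
This proves part ii.

For part i, first suppose that $A$ and $\Ac$ agree outside $\cC$. If $\lambda_d-\alpha\geq K(1+\alpha\sqrt\rho)$, then part ii applies, and $\alpha\sqrt\rho/g\leq\Phi(\alpha)$. Otherwise $\Phi(\alpha)\geq1/K$. In that case Lemma \ref{lem:fac}, with $Z=[X\,|\,v]$ and $F=E^{(c)}$, and \eqref{eq:spec} give $\|\hXc\|_\tti\leq C$. Thus $\cD\leq C\leq CK\Phi(\alpha)$, and we absorb the now fixed $K$ into the constant of the theorem. For a general joint law, apply this result to $\widetilde A$ and use \eqref{eq:thin}.\qed

\subsection{Proof of Theorem \ref{thm:2}}\label{sec:pf2}

\subsubsection{Two deterministic bounds}
\begin{lemma}\label{lem:low}
Suppose $\cE$ holds, and let $A'$ be a graph whose $d$ eigenvalues of largest modulus are positive. Then
\[
\dist(A',A)\geq c\min\left\{\sqrt\rho,\ \frac{\|(A'-A)\hX\|_\tti}{\delta+\|A'\|_\infty}\right\}.
\]
\end{lemma}
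\begin{proof}
Let $Z=\ASE(A',d)W$ attain $\eta=\dist(A',A)$. We may assume $\eta\leq\sqrt\rho$, so that $\|Z\|_\tti\leq C\sqrt\rho$. The eigenvalue equations give $A'Z=ZZ^\top Z$ and $A\hX=\hX\hX^\top\hX$. Hence
\[
(A'-A)\hX=(ZZ^\top Z-\hX\hX^\top\hX)-A'(Z-\hX).
\]
Row $i$ of $ZZ^\top Z$ is $\sum_j\langle Z_i,Z_j\rangle Z_j$. Replacing one factor at a time bounds each row of the first term by $Cn\rho\eta=C\delta\eta$. Each row of the second term has norm at most $\|A'\|_\infty\eta$.
\end{proof}

\begin{lemma}\label{lem:pos}
Under Assumption \ref{as:2}, on $\cE$, every $J\subseteq[n]$ satisfies $\|\sum_{j\in J}\hX_j\|\geq c|J|\sqrt\rho$.
\end{lemma}
\begin{proof}
We have $0\leq P_{jk}\leq C\rho$ and $P_{jj}\geq\lambda_d\|U_j\|^2\geq c\rho$. As $P_{JJ}$ has rank at most $d$,
\[
\Big\|\sum_{j\in J}X_j\Big\|^2=\sum_{j,k\in J}P_{jk}\geq\frac{\|P_{JJ}\|_F^2}{C\rho}\geq\frac{(\operatorname{tr}P_{JJ})^2}{Cd\rho}\geq c|J|^2\rho .
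\]
By Lemma \ref{lem:clean}, passing from $XW_0$ to $\hX$ changes the sum by at most $C|J|\sqrt{\rho/C_0}$, which is absorbed for large $C_0$.
\end{proof}

\subsubsection{Proof of part i}
For distinct $i,j\in\cC$ we have $\Pc_{ij}-P_{ij}=v_iv_j\geq c_1$. The claim is vacuous for $\alpha\leq1$ if $c$ is small, so let $\alpha\geq2$. Apply Hoeffding's inequality to the number of edges inside $\cC$ in each of the two graphs. With probability at least $1-2e^{-c\alpha^2}$, at least $c\alpha^2$ edges are added, so some vertex gains at least $c\alpha$ neighbors. Lemma \ref{lem:pos} then gives $\|(\Ac-A)\hX\|_\tti\geq c\alpha\sqrt\rho$. By Lemma \ref{lem:low} and \eqref{eq:thin}, $\cD\geq c\sqrt\rho\,\alpha/(\delta+\alpha)$, which is the claim.

\subsubsection{Proof of part ii}
Let $C_1$ be a large constant. If $\alpha\geq C_1\sqrt{\delta\log n}$, apply part i to $\widetilde A$. For large $C_0$ and $C_1$ the resulting lower bound is at least twice the bound on $\dist(\widetilde A,A)$ in \eqref{eq:thin}, and the triangle inequality gives the claim.

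If $\alpha<C_1\sqrt{\delta\log n}$, it suffices to prove $\cD\geq c\sqrt{\log n/n}$. We use Kolmogorov's converse exponential inequality \cite[Lemma 8.1]{lt}: there are absolute constants $K_1,\epsilon_1>0$ such that a sum $\Sigma$ of independent centered variables bounded by $a$, with total variance $\sigma^2$, satisfies
\[
\mathbb P(\Sigma>x\sigma)\geq e^{-x^2}\qquad\text{for }K_1\leq x\leq\epsilon_1\sigma/a .
\]
Fix $I\subseteq[n]\setminus\cC$ with $|I|=\lceil\sqrt n\rceil$. Condition on a graph $A$ for which $\cE$ holds, and on $\Ac_{II}$. For $i\in I$, row $i$ of $(\Ac-A)\hX$ is then a fixed vector plus
\[
\xi_i=\sum_{j\notin I}(\Ac_{ij}-P_{ij})\hX_j,
\]
and the $\xi_i$ are independent. We have $1-P_{ij}\geq c_1$, $\|\hX_j\|\geq c\sqrt\rho$, and
\[
\delta_i\geq\frac{\sum_jP_{ij}^2}{C\rho}\geq\frac{\lambda_d\|X_i\|^2}{C\rho}\geq c\delta,\qquad\sum_{j\in I}P_{ij}=o(\delta).
\]
So some coordinate of $\xi_i$ has variance $\sigma^2\geq c\rho\delta$, and its summands are bounded by $C\sqrt\rho$. For large $C_0$ we may take $x=\frac12\sqrt{\log n}$, for either tail. Whatever the fixed vector is, row $i$ thus has norm at least $c\sqrt{\rho\delta\log n}$ with probability at least $n^{-1/4}$. The probability that this fails for all $i\in I$ is at most $\exp(-n^{1/4})$. Lemma \ref{lem:low} and \eqref{eq:thin} now give $\cD\geq c\sqrt{\log n/n}$.

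\subsubsection{Proof of part iii}
Put $h=\alpha/\sqrt{n\delta}$ and $r=\sqrt{\log n/n}+h\sqrt{\alpha/\delta}$, so that $r\ll h\ll\sqrt\rho$. First take $A=\widetilde A$, and use \eqref{eq:exp} with $A'=\Ac$. By \eqref{eq:rem}, $\|R\|_\tti\leq Cr$. The rows of $HX'\Lambda^{-1}$ vanish off $\cC$ and have norm at most $Ch$ on $\cC$.

Since $\alpha\gg\log n$, Hoeffding's inequality shows that w.h.p.\ every $i\in\cC$ gains at least $c\alpha$ neighbors. Lemma \ref{lem:pos} and $\|X'-\hX W\|_\tti\leq Ch$ give $\|(HX')_i\|\geq c\alpha\sqrt\rho$. As $\|\Lambda\|\leq C\delta$, we get $\|(HX'\Lambda^{-1})_i\|\geq ch$.

By \eqref{eq:thin}, for any joint law there is therefore a $W_1\in\mathcal O_d$ such that the rows of $\hXc W_1-\hX$ have norm $\Theta(h)$ on $\cC$ and $O(r)$ elsewhere. Its Frobenius norm is at most $C(\sqrt\alpha\,h+\sqrt n\,r)\leq C\sqrt n\,r$. Any Frobenius minimizer $W_2$ thus satisfies $\|\hXc(W_2-W_1)\|_F\leq C\sqrt n\,r$. The singular values of $\hXc$ are at least $c\sqrt\delta$, so $\|W_2-W_1\|\leq Cr/\sqrt\rho$. Since $\|\hXc\|_\tti\leq C\sqrt\rho$, replacing $W_1$ by $W_2$ changes each row by $O(r)=o(h)$.\qed

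\subsection{Proof of Theorem \ref{thm:3}}\label{sec:pf3}
Write $Y=[X\,|\,v]$, $F=E^{(c)}$, $\theta=\|v\|^2=\alpha(1-O(\rho))$ and $\beta=X^\top v$, so that $\|\beta\|\leq C\alpha\sqrt\rho$. Let $\mu_1\geq\mu_2\geq\cdots$ be the eigenvalues of $\Ac$, with orthonormal eigenvectors $w_k$. Note that $\kappa=\delta\sqrt\rho=o(\delta)$. All inequalities in this subsection hold with probability tending to one.

\subsubsection{The shape of the embedding}
Write $\hXc=Q\Lambda^{1/2}$, and let the columns of $U_*$ be an orthonormal basis of the column space of $Y$. Hoeffding's inequality gives $\|FU_*\|_\tti\leq C\sqrt{\log n}$. The matrix
\[
(I-U_*U_*^\top)Q=(I-U_*U_*^\top)FQ\Lambda^{-1}
\]
has norm at most $C/\sqrt\delta$. Together with \eqref{eq:spec}, these bounds give $\|FQ\Lambda^{-1/2}\|_\tti\leq C\sqrt{\log n/\delta}=o(1)$. By Lemma \ref{lem:fac}, $\|\hXc-YT\|_\tti=o(1)$ with $\|T\|\leq1+o(1)$. The rows of $X$ and $\hX$ are $o(1)$, and $v_i=1-o(1)$ on $\cC$. So \eqref{eq:shape} holds with $\tau$ the last row of $T$, and
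\begin{equation}\label{eq:tau}
\|\tau\|^2=\sum_{k=1}^d\frac{(v^\top w_k)^2}{\mu_k}\leq1+o(1).
\end{equation}

\subsubsection{Sizes away from the transition}
For $\alpha<\lambda_d$, part i follows from Theorem \ref{thm:1}, because $\Phi(\alpha)\leq2\kappa/(\lambda_d-\alpha)$.

Suppose next that $\alpha\geq(1+\epsilon)\lambda_d$ for a fixed $\epsilon>0$. The unit vector $u=v/\sqrt\theta$ satisfies
\[
\|(\Ac-\theta I)u\|\leq\|X\|\,\|\beta\|/\sqrt\theta+\|F\|\leq C\sqrt{\alpha\rho\delta}+C\sqrt\delta=o(\theta).
\]
Hence all but $o(1)$ of $\sum_k(u^\top w_k)^2=1$ comes from eigenvalues $\mu_k=(1+o(1))\theta$. By interlacing and \eqref{eq:spec}, $\mu_{d+1}\leq\lambda_d+C\sqrt\delta$, so these eigenvalues have $k\leq d$. Then \eqref{eq:tau} gives $\|\tau\|=1+o(1)$.

By passing to subsequences, it remains to treat $\alpha/\lambda_d\to1$, which we assume from now on.

\subsubsection{Reduction to a matrix of order $d+1$}
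We use the resolvent reduction for low-rank perturbations, as in \cite{bgn}. Its second-order term is the variance correction of \cite{fk}, whose heterogeneous form appears in \cite{lww}.

Now $\|\beta\|\leq C\kappa$, $\beta_d=b+o(\kappa)$ and $\theta=\alpha+o(\kappa)$. In particular $Y^\top Y=\diag(\lambda_1,\ldots,\lambda_d,\lambda_d)+o(\delta)$, so both $\mu_d$ and $\mu_{d+1}$ equal $(1+o(1))\lambda_d$. From here on, $T$ denotes the square matrix with columns $z_k=Y^\top w_k/\sqrt{\mu_k}$, $k\leq d+1$. By Lemma \ref{lem:fac} it is within $o(1)$ of an orthogonal matrix. Thus
\begin{equation}\label{eq:last}
\|\tau\|^2=1-T_{d+1,d+1}^2+o(1).
\end{equation}
From $w_k=(\mu_kI-F)^{-1}YY^\top w_k$, the Neumann series and $\|Y\|^2\leq C\delta$, we obtain
\begin{equation}\label{eq:neu}
\mu_kz_k=\left(Y^\top Y+\frac{Y^\top FY}{\mu_k}+\frac{Y^\top F^2Y}{\mu_k^2}\right)z_k+O(\delta^{-1/2}).
\end{equation}

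Write $F=F_0-\diag(\Pc)$, where $F_0$ is centered, and let $x$ be a deterministic unit vector. Then $x^\top F_0x$ has bounded variance, so $Y^\top F_0Y=O_P(\delta\sqrt\rho)$ once we use that every entry of $F_0$ has variance at most $C\rho$. Moreover, $\Pc_{ii}=1$ on $\cC$ and $\Pc_{ii}\leq C\rho$ elsewhere. Consequently
\[
Y^\top FY=-\diag(0,\ldots,0,\theta)+o_P(\delta).
\]

Let $\Gamma=\diag(\delta_1,\ldots,\delta_n)$. The variances in row $i$ of $F_0$ sum to $\delta_i+O(\delta\rho)$, so $\mathbb E\|F_0x\|^2=x^\top\Gamma x+o(\delta)$. The convex Poincar\'e inequality \cite[Theorem 3.17]{blm} shows that a convex $L$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $L^2$. It applies to $\|F_0x\|$, as a function of the edges, with $L=\sqrt2$. Since $\|Fx\|=\|F_0x\|+O(1)$, we get $\|Fx\|^2=x^\top\Gamma x+o_P(\delta)$. By polarization,
\[
Y^\top F^2Y=Y^\top\Gamma Y+o_P(\delta^2).
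\]
Finally, $\|X^\top\Gamma v\|\leq C\delta\kappa=o(\delta^2)$. Substituting into \eqref{eq:neu} gives
\begin{equation}\label{eq:eff}
\mu_kz_k=\begin{pmatrix}S+X^\top\Gamma X/\mu_k^2&\beta\\ \beta^\top&\theta-\theta/\mu_k+v^\top\Gamma v/\mu_k^2\end{pmatrix}z_k+o_P(1).
\end{equation}
The terms of this matrix that involve $\mu_k$ are bounded by $C$. Its first $d$ rows therefore give
\begin{equation}\label{eq:rows}
|\mu_k-\lambda_j|\,|T_{jk}|\leq C(1+\kappa)\qquad(j\leq d,\ k\leq d+1).
\end{equation}

\subsubsection{Proof of parts i and ii}
Row $d$ of $T$ has norm $1+o(1)$, so $|T_{dk}|\geq c$ for some $k$. By \eqref{eq:rows}, $\mu_{d+1}\leq\mu_k\leq\lambda_d+C(1+\kappa)$. The last row of \eqref{eq:eff}, for the column $z_{d+1}$, then gives
\[
\big(\alpha-\lambda_d-C(1+\kappa)\big)\,|T_{d+1,d+1}|\leq C\kappa+o_P(1).
\]
If $\alpha-\lambda_d\geq2K$ with $K$ large, and $\alpha-\lambda_d\gg\kappa$, the first factor is at least $(\alpha-\lambda_d)/2$. So $T_{d+1,d+1}=o_P(1)$, and \eqref{eq:last} completes part i.

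Now let $\lambda_d$ be separated. By \eqref{eq:rows},
\begin{equation}\label{eq:small}
T_{jk}=o(1)\qquad\text{for }j<d\text{ and }k\in\{d,d+1\}.
\end{equation}
For these two values of $k$, let $\bar z_k\in\RR^2$ hold the last two coordinates of $z_k$. These two vectors are orthonormal up to $o(1)$. The last two rows of \eqref{eq:eff} become
\[
\begin{pmatrix}\nu&b\\ b&\nu+t\end{pmatrix}\bar z_k=\mu_k\bar z_k+o_P(1+\kappa),\qquad
\nu=\lambda_d+\frac1{\lambda_d}\sum_iU_{id}^2\delta_i ,
\]
because $\nu+t=\alpha-1+\sum_{i\in\cC}\delta_i/(\alpha\lambda_d)$.

Under the hypothesis of part ii, the eigenvalues of this matrix differ by $\sqrt{t^2+4b^2}=\Omega(1+\kappa)$. So each $\bar z_k$ is within $o_P(1)$ of a unit eigenvector whose eigenvalue is $\mu_k+o_P(1+\kappa)$. By near orthogonality, the two vectors correspond to different eigenvalues. Since $\mu_{d+1}\leq\mu_d$, the vector $\bar z_{d+1}$ corresponds to the smaller one. The squared second coordinate of that eigenvector is $\frac12(1-t/\sqrt{t^2+4b^2})$. Part ii follows from \eqref{eq:last} and \eqref{eq:shape}.

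\subsubsection{Proof of part iii}
Put $G=1+\kappa+|\alpha-\lambda_d|=o(\delta)$, $w=w_d$ and $s=\|w_\cC\|$. Some row of $\hXc$ has norm at least $s\sqrt{\mu_d/\alpha}=(1+o(1))s$. All rows of $\hX$ have norm at most $C\sqrt\rho=C\kappa/\delta=o(\kappa/G)$. It therefore suffices to prove $s\geq c\kappa/G$. This concerns $\Ac$ alone, so we may take $A=\widetilde A$. We may also assume $s\leq1/2$.

Then $|T_{d+1,d}|\leq s\sqrt{\theta/\mu_d}\leq1/2+o(1)$. By \eqref{eq:small}, $|T_{dd}|\geq1/2$, and \eqref{eq:rows} gives $|\mu_d-\lambda_d|\leq C(1+\kappa)$.

Let $e\in\RR^\cC$ have all entries equal to $\alpha^{-1/2}$, and let $B=\Ac_{\cC\cC}$. For $i\in\cC$, the number of other vertices of $\cC$ not adjacent to $i$ has second moment at most $C(\alpha\rho+\alpha^2\rho^2)=o(\kappa^2)$. Hence $\|Be-(\alpha-1)e\|=o_P(\kappa)$, and so $\|(\mu_dI-B)e\|\leq CG$. Taking the inner product with $e$ in \eqref{eq:key} gives
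\[
|e^\top(\hP w)_\cC|\leq CGs+o(\kappa).
\]
On the other hand, Lemma \ref{lem:clean} gives $\max_{i,j}|\hP_{ij}-P_{ij}|=o(\rho)$. Replacing $\hP$ by $P$ thus changes the left side by $o(\rho\sqrt{\alpha n})=o(\kappa)$. By \eqref{eq:small},
\[
e^\top(Pw)_\cC=\sqrt{\frac{\mu_d}{\alpha}}\sum_{j=1}^d\Big(\sum_{i\in\cC}X_{ij}\Big)T_{jd}=b\,T_{dd}+o(\kappa).
\]
Since $|b\,T_{dd}|\geq c\kappa$, we conclude that $s\geq c\kappa/G$.\qed

\subsection{Proof of Corollary \ref{cor:1}}
The upper bounds are Theorem \ref{thm:1}(i). For the lower bounds, pass to a subsequence on which $\alpha-\lambda_d$ has a fixed sign and both $\alpha/\lambda_d$ and $(\alpha-\lambda_d)/\kappa$ converge in the extended reals.

If $\lim\alpha/\lambda_d<1$, apply Theorem \ref{thm:2}. Otherwise $\Phi(\alpha)=\Omega(\sqrt\rho)$ dominates $\sqrt{\log n/n}$. If $(\alpha-\lambda_d)/\kappa\to+\infty$, apply Theorem \ref{thm:3}(i). In the remaining case $\alpha/\lambda_d\to1$, and Theorem \ref{thm:3}(iii) gives $\cD\geq c\min\{1,\kappa/|\alpha-\lambda_d|\}=\Omega(\Phi(\alpha))$ with probability tending to one.\qed

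\end{document}
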